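\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{The Least-core and Nucleolus of Capacitated Connectivity Games
with Bounded Total Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
In a path cooperative game, a coalition of arcs wins when it joins one source
to one sink. We consider the larger class of capacitated connectivity games.
The network has arbitrary integer capacities and several source--sink pairs,
each with an integer demand. The value of a coalition is a nondecreasing
function of how much of each demand it can carry, one pair at a time. For every
fixed bound on the total demand, we show that the least-core and the nucleolus
of such a game (if it has an imputation) can be computed in deterministic
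polynomial time. This holds on directed and undirected networks, with edges or
vertices as players. The main step is an exact polynomial-time algorithm for
minimum-cost capacitated survivable network design with bounded total demand,
which can also avoid one prescribed value of a linear function. For the design
problem, exact algorithms were known for unit demands and for a single pair.
The exponent of our running time grows rapidly with the total demand.
\end{abstract}

\section{Introduction}

Agents who earn a profit together have to agree on how to split it. The core
consists of the splits that no subgroup can improve upon by acting alone. When
the core is empty, or too large to be a guide, one turns to the least-core,
which treats the worst-off coalition as well as possible, and to the nucleolus,
which goes on to the second worst-off coalition, and so forth. Both are defined
by exponentially many constraints, so their computation depends on the
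structure of the game.

Fang, Li, Shan and Sun \cite{FLSS} showed that both are computable in
polynomial time for \emph{path cooperative games} (PC-games), where the players
own the arcs or vertices of a network and a coalition wins if it joins the
source to the sink; see also \cite{AS}. A PC-game is the threshold version
\cite{ABH} of a flow game with threshold one, so capacities play no role in it.
Usually more is asked of a network: it has to carry a given amount, or survive
a few failures, between several pairs of sites. We model this by
\emph{capacitated connectivity games} (CC-games). Each of several source--sink
pairs has a demand, and a coalition is valued by how much of each demand its
arcs can carry.

The algorithms known for the nucleolus of flow games \cite{KZ} assume unit
capacities. They are due to Potters \emph{et al.} \cite{PRB}, to Deng
\emph{et al.} \cite{DFS} and, for public arcs and an empty core, to Lu
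\emph{et al.} \cite{LXF}. Bachrach \cite{Bachrach} treated the
$\varepsilon$-core of threshold flow games with unit capacities. With general
capacities, core membership, the $\varepsilon$-core of the threshold game and
the nucleolus are all hard \cite{FZCD,Bachrach,DFS}. Lu \emph{et al.}
\cite{LXF} ask for conditions under which the nucleolus of a flow game with
general capacities is tractable.

A bound on the demands is a natural condition of this kind. But even finding
the worst-off coalition then means solving \emph{capacitated survivable network
design} exactly: buy a cheapest set of arcs that can carry each of the demands.
For bounded total demand, this problem was solved by Feldman and Ruhl \cite{FR}
when all demands equal one, and by Cheriyan \emph{et al.} \cite{CLNV} for
rooted instances on acyclic digraphs. Feldmann \emph{et al.} \cite{FML} study
its parameterized complexity. Adjiashvili \emph{et al.} \cite{AHMS} described
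the directed case with one root, two sinks and demands $1$ and $2$ as a
long-standing open question. A recent preprint \cite{Flex} solves flexible
connectivity problems for a \emph{single} source--sink pair, with nonlinear
costs and with budgets that enter the running time pseudo-polynomially. In
particular, it finds a cheapest arc set carrying $k$ units in polynomial time,
with exponent $O(k^6)$. Together with the ellipsoid method, this already gives
the least-core for one pair. Flexible connectivity also encodes some rooted
instances with demands $1$ and $2$ \cite{AHMS}. We know of no earlier
polynomial algorithm for arbitrary pairs of bounded total demand, and of none
for the nucleolus with general capacities and bounded demand, even for one pair.

This paper supplies both. For every fixed bound $k$ on the total demand, we
solve capacitated survivable network design exactly in polynomial time, on
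arbitrary digraphs. The solution can in addition be required to avoid one value
of a linear function with coefficients given in binary
(Theorem~\ref{thm:design}). It follows that the least-core and the nucleolus of
CC-games with total demand at most $k$ and a nonempty imputation set are
polynomially computable (Theorems~\ref{thm:lc}--\ref{thm:undirected}). This
covers threshold flow games with a fixed threshold, and flow games with a
bounded maximum flow, with arbitrary integer capacities and public arcs. The
exponent is $2^{O(k^3\log k)}$, so the result is a complexity classification
and not a practical method.

The difficulty is that separately computed partial solutions may compete for
the capacity of one arc, and a network with cycles has no order that keeps them
apart. We use dual solutions of minimum-cost flow problems to define
polynomially many vertex sets. At every cost scale, an optimal solution is
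covered by sets of this family that it crosses a bounded number of times, and
its part in each set is covered by boundedly many parts of the next smaller
scale. The reason is that an optimal solution has no cheap bypass.

Section~2 recalls the solution concepts. Section~3 introduces CC-games and
reduces their excess problem to network design. Section~4 proves the
decomposition just described. Section~5 turns it into an algorithm and derives
the least-core. Section~6 treats the nucleolus, undirected networks and vertex
players.

\section{Preliminaries}

A cooperative game $\Gamma=(N,\gamma)$ is given by a finite set $N$ of players
and a function $\gamma:2^N\to\mathbb{Q}$ with $\gamma(\emptyset)=0$. For a
vector $x$ and a set $S$ of indices we write $x(S)=\sum_{e\in S}x_e$. The set
${\cal I}(\Gamma)$ of \emph{imputations} consists of all $x\in\mathbb{R}^N$
with $x(N)=\gamma(N)$ and $x_e\ge\gamma(\{e\})$ for each $e\in N$. The
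\emph{excess} of a coalition $S$ at $x$ is $x(S)-\gamma(S)$.

\subsubsection{Core and least-core.}
Suppose that ${\cal I}(\Gamma)\ne\emptyset$, and let $\varepsilon^*$ be the
optimal value of
\begin{equation}\label{eq:lc}
\max\{\varepsilon:\ x\in{\cal I}(\Gamma),\quad
x(S)-\gamma(S)\ge\varepsilon\ \ \forall S\subseteq N\}.
\end{equation}
The imputations attaining $\varepsilon^*$ form the \emph{least-core}
${\cal LC}(\Gamma)$. The \emph{core} is the set of imputations with no negative
excess. It is nonempty exactly when $\varepsilon^*=0$.

\subsubsection{Nucleolus.}
List the excesses of all coalitions in nondecreasing order. If
${\cal I}(\Gamma)\neq\emptyset$, exactly one imputation makes this list
lexicographically largest \cite{Schmeidler}. It is the \emph{nucleolus}
$\eta(\Gamma)$.

\subsubsection{Paths and cuts.}
Let $D=(V,E)$ be a digraph with $n$ vertices and $m$ arcs. Parallel arcs are
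allowed. Paths are directed and simple, and may consist of one vertex. A path
$P$ has vertex set $V(P)$ and arc set $E(P)$. \emph{Disjoint} paths are
vertex-disjoint. An arc $(v,v')$ \emph{leaves} $X\subseteq V$ if $v\in X$ and
$v'\notin X$. We write $E[X]$ for the set of arcs with both ends in $X$.

We use Gallai's observation on intervals: \emph{if a family of subpaths of a
path has no $t$ pairwise disjoint members, then some set of fewer than $t$
vertices meets all its members.} Indeed, repeatedly choose the member that ends
first, take its last vertex, and discard all members containing that vertex.
The chosen members are disjoint.

\section{Capacitated Connectivity Game and Its Excess Problem}

A \emph{network} is a digraph $D=(V,E)$ with integer capacities $u_e\ge1$ and
pairs $(s_i,t_i)$, $s_i\ne t_i$, with integer demands $r_i\ge1$ for
$i=1,\dots,p$. Its \emph{total demand} is $k=r_1+\dots+r_p$.

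\begin{Definition}{\bf (Capacitated connectivity game, CC-game)}
The players are the arcs of a set $N\subseteq E$, and the other arcs are
public. For $S\subseteq N$, let $\kappa_i(S)$ be the smaller of $r_i$ and the
maximum value of an $(s_i,t_i)$-flow on the arcs $S\cup(E\setminus N)$. The
game is
$$\gamma(S)=\varphi(\kappa_1(S),\dots,\kappa_p(S)),$$
where $\varphi$ is a rational-valued function, given by a table, that is
nondecreasing in each argument and makes $\gamma(\emptyset)=0$.
\end{Definition}

As usual in survivable network design, each pair is evaluated separately.
PC-games have $p=r_1=1$. A threshold flow game has $p=1$, and $\varphi$ is $1$
at $r_1$ and $0$ elsewhere. A flow game has $p=1$ and $\varphi(j)=j$, with
$r_1$ the maximum flow value. With several pairs one can require, for example,
that all demands or a majority of them be met.

Call $S\subseteq E$ \emph{feasible} if, for each $i$, it supports an
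$(s_i,t_i)$-flow of value $r_i$. Given \emph{labels} $a\in\mathbb{Z}^E$ and
$\alpha\in\mathbb{Z}$, call $S$ \emph{admissible} if it is feasible and
$a(S)\ne\alpha$. For $a=0$ and $\alpha=1$ the two notions agree. The following
theorem is proved in Sections~4 and~5.

\begin{Theorem}\label{thm:design}
For every fixed $k$ there is a deterministic polynomial-time algorithm that,
given a network of total demand $k$, costs $c\in\mathbb{Q}_{\ge0}^E$, labels
$a\in\mathbb{Z}^E$ and $\alpha\in\mathbb{Z}$, all in binary, finds a cheapest
admissible set or reports that there is none.
\end{Theorem}

Its consequence for games is the following.

\begin{Proposition}\label{prop:excess}
Fix $k$. Given a CC-game of total demand at most $k$, a rational imputation
$x$, a vector $a\in\mathbb{Z}^N$ and $\alpha\in\mathbb{Z}$, one can minimize
the excess over the coalitions $S$ with $a(S)\ne\alpha$ in polynomial time.
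\end{Proposition}

\begin{proof}
The game is monotone, so $x\ge0$. Since $\varphi$ is nondecreasing, the minimum
excess equals
$$\min_{r'}\Big(\min\{x(S):\ \kappa_i(S)\ge r_i'\ \forall i,\ \
a(S)\ne\alpha\}-\varphi(r')\Big),$$
where $r'$ ranges over the at most $2^k$ integer vectors with $0\le r'\le r$.
A coalition attaining this expression has minimum excess. For $r'=0$ it
suffices to try $\emptyset$ and the singletons. Otherwise drop the pairs with
$r_i'=0$, give the public arcs cost and label zero, and apply
Theorem~\ref{thm:design}. \qed
\end{proof}

We next reduce Theorem~\ref{thm:design} to a special case. The treatment of a
superfluous arc follows \cite[Lemma~11]{LXF}.

\begin{Lemma}\label{lem:normal}
It suffices to give a polynomial-time algorithm that finds a cheapest
admissible set $S^*$ whenever one exists and the following hold:
\begin{enumerate}
\item[\rm(A1)] the costs are positive integers, and different arc sets have
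different costs;
\item[\rm(A2)] $S^*$ is an inclusion-minimal feasible set.
\end{enumerate}
\end{Lemma}

\begin{proof}
Scale the costs to integers and replace the cost $c_e$ of the $j$-th arc by
$2^mc_e+2^{j-1}$. This gives (A1) and preserves all strict comparisons between
sets.

If (A2) fails, then $S^*-e$ is feasible for some $e\in S^*$. It is not
admissible, so $a_e\ne0$. Then $S^*-e$ is the cheapest feasible set $F_e$ of
$D-e$: for a cheaper feasible set $F$ of $D-e$, one of $F$ and $F+e$ would be
admissible and cheaper than $S^*$. Each $F_e$ that exists is found by a run
with $a=0$ and $\alpha=1$, for which (A2) holds. So we run the algorithm on the
original instance too, and return the cheapest admissible set, if any, among
its output and the sets $F_e+e$. \qed
\end{proof}

\section{Structure of a Cheapest Coalition}

In this section we assume (A1) and (A2). For each $i$, the set $S^*$ contains
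$r_i$ paths from $s_i$ to $t_i$ that together use each arc $e$ at most $u_e$
times. Let $P_1,\dots,P_k$ be all these paths. By (A2), their arcs make up
$S^*$. We use the constants
$$q=2k+1,\quad w=2k+2,\quad \beta=4k+4,\quad h=2k\beta+9,\quad
C=4whq,\quad \rho=4hk.$$

A \emph{segment} is a subpath of a specified path $P_\ell$. For a segment $I$,
let $c(I)=c(E(I))$, and let $\|I\|$ be $c(I)$ minus the cost of the most
expensive arc of $I$. For a single vertex, $\|I\|=0$. Setting aside the most
expensive arc of $I$ gives two facts.
\begin{enumerate}
\item[(F1)] If $I_1,\dots,I_t$ are disjoint subpaths of $I$, then
$\sum_j\|I_j\|\le\|I\|$.
\item[(F2)] If $\|I\|\le t\tau$, where $t\ge1$ is an integer and $\tau>0$, then
among any pairwise disjoint subsets of $E(I)$ at most $t$ cost more than $\tau$.
\end{enumerate}

\subsubsection{No cheap bypass.}
A segment cannot be replaced by a much cheaper arc set, and a cut with few arcs
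shows why.

\begin{Lemma}\label{lem:bypass}
Let $I$ be a segment, let $J\subseteq E$ satisfy $c(J)<\|I\|$, and put
$H=(S^*\setminus E(I))\cup J$. There is a set $X\subseteq V$ such that
\begin{enumerate}
\item at most $k$ arcs of $H$ leave $X$;
\item some $P_\ell$ starts in $X$ and has its first arc leaving $X$ in $I$;
\item some $P_\ell$ ends outside $X$ and has its last arc leaving $X$ in $I$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $F=(E(I)\cup J)\setminus(S^*\setminus E(I))$. If all arcs of $F$ have label
zero, then $a(H)=a(S^*)$ and $c(H)<c(S^*)$, so $H'=H$ is infeasible. Otherwise
take $e\in F$ with $a_e\ne0$ and let $H'=H\setminus\{e\}$. As $e$ lies in $J$
or in $I$,
$$c(H'+e)\le c(S^*)-\|I\|+c(J)<c(S^*).$$
If $H'$ were feasible, one of $H'$ and $H'+e$ would be admissible. So again
$H'$ is infeasible. In both cases $S^*\setminus E(I)\subseteq H'$ and
$|H\setminus H'|\le1$.

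By the max-flow min-cut theorem, there are an index $i$ and a set $X$ with
$s_i\in X$ and $t_i\notin X$ such that the arcs of $H'$ leaving $X$ have total
capacity less than $r_i$. There are at most $k-1$ of them, which proves the
first claim. Each of the $r_i$ paths of pair $i$ has a first arc leaving $X$.
These paths respect the capacities, so one of these arcs is not in $H'$ and
hence is in $I$. The same applies to their last arcs leaving $X$. \qed
\end{proof}

We call $X$ a \emph{witness} for $(I,J)$. A path is \emph{inside} if all its
vertices are in $X$, \emph{outside} if none is, and \emph{split} otherwise. A
path enters $X$ at most once more often than it leaves $X$. Hence a witness has
the following properties.
\begin{enumerate}
\item[(W1)] A path with all its arcs in $H$ has at most $2k+1$ disjoint split
subpaths.
\item[(W2)] In a family of disjoint segments of one path $P_\ell$ that includes
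$I$, at most $2k+3$ members are split.
\end{enumerate}
For (W2), deleting $E(I)$ from $P_\ell$ leaves two paths in $H$, which together
have at most $k$ leaving and $k+2$ entering arcs.

\begin{Lemma}\label{lem:count}
Let $I_1,\dots,I_t$ be disjoint segments, and let $X_j$ be a witness for
$(I_j,J_j)$. Suppose that for each $j$, either all but at most $\beta$ of the
segments are inside $X_j$, or all but at most $\beta$ are outside $X_j$. Then
$t\le2k\beta$.
\end{Lemma}

\begin{proof}
For each $\ell$, order those of $I_1,\dots,I_t$ that $P_\ell$ meets by the time
of its last visit to them. Suppose that all but at most $\beta$ segments are
inside $X_j$. Take a path $P_\ell$ that ends outside $X_j$ and whose last
leaving arc $(v,v')$ is in $I_j$. From $v'$ on, $P_\ell$ avoids $X_j$. So
neither $I_j$ nor any later segment in the order for $\ell$ is inside $X_j$.
Thus $I_j$ is among the last $\beta$ segments in one of $k$ fixed orders, and
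there are at most $k\beta$ such indices $j$. First visits and first leaving
arcs give the same bound for the indices of the other kind. \qed
\end{proof}

\begin{Definition}
Let $\lambda>0$, and let $W$ and $I$ be segments.
\begin{enumerate}
\item A \emph{$\lambda$-link} from $W$ to $I$ is a list of $q$ pairwise
arc-disjoint paths of $D$ from $V(W)$ to $V(I)$, each of cost at most
$\lambda$. One-vertex paths may be repeated, so segments that share a vertex
are always linked.
\item $I$ is \emph{$\lambda$-attached} to $W$ if $\|I\|>C\lambda$ and there are
$\lambda$-links from $W$ to $I$ and from $I$ to $W$.
\item $W$ is \emph{$\lambda$-rich} if some $P_\ell$ contains $2h$ disjoint
segments $\lambda$-attached to $W$.
\item $W$ is \emph{$\lambda$-calm} if $c(W)\le\lambda/4$ and $W$ is not
$\lambda$-rich.
\end{enumerate}
\end{Definition}

An attached segment stays attached when it is extended. Since $q>k$, a witness
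for $(I,J)$ has one more property.
\begin{enumerate}
\item[(W3)] $J$ contains no link from an inside segment to an outside segment.
\end{enumerate}

\begin{Lemma}\label{lem:biclique}
Let $Q$ be a segment with $\|Q\|\le4C\lambda$, and let $W_1,\dots,W_w$ be
disjoint subpaths of $Q$. Then no $P_\ell$ contains $h$ disjoint segments each
of which is $\lambda$-attached to all of $W_1,\dots,W_w$. Moreover, every
one-vertex segment is $\lambda$-calm.
\end{Lemma}

\begin{proof}
Suppose that $I_1,\dots,I_h$ are such segments. Let $J$ be the union of the
$2wh$ links involved, so $c(J)\le2whq\lambda=C\lambda/2$. By (F2), at most
eight of the sets $E(Q)\cap E(I_j)$ cost more than $C\lambda/2$. Discard the
corresponding segments. More than $2k\beta$ remain.

For each remaining $j$ put $J_j=J\cup(E(Q)\cap E(I_j))$. Then
$c(J_j)\le C\lambda<\|I_j\|$, so $(I_j,J_j)$ has a witness $X_j$. All arcs of
$Q$ are in $(S^*\setminus E(I_j))\cup J_j$, so by (W1) one of $W_1,\dots,W_w$
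is not split. If it is inside, then none of the remaining segments is outside
by (W3), and all but $2k+3\le\beta$ are inside by (W2). If it is outside, then
likewise all but $2k+3$ are outside. This contradicts Lemma~\ref{lem:count}.

A single vertex is never split. So the same argument, with this vertex in place
of $Q$ and of $W_1,\dots,W_w$, shows that it is not $\lambda$-rich. \qed
\end{proof}

\subsubsection{Balls.}
We now define a family of vertex sets that does not depend on $S^*$. For
$b\in\mathbb{Z}^V$ with $\sum_v|b_v|\le2q$, let $G_b$ be the cheapest arc set
in which out-degree minus in-degree equals $b_v$ at each vertex $v$, if there
is one. It is unique by (A1), and is found by a unit-capacity minimum-cost flow
computation. Obtain $D_b$ from $D$ by reversing the arcs of $G_b$ and negating
their costs. By optimality, $D_b$ has no negative cycle. A \emph{ball} is a set
$$\{v\in V:\ \mathrm{dist}_{D_b}(y,v)\le\theta\},\qquad
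y\in V,\ \theta\in\mathbb{R},$$
or a set defined in the same way from the reverse digraph of $D$. A
\emph{region} is an intersection of at most $\rho$ balls, where the empty
intersection is $V$. Each choice of $b$ and $y$ gives at most $n+1$ balls in
each direction. So for fixed $k$ all regions can be listed in polynomial time.

The next lemma shows that a missing link is certified by balls, however long
the segments are. It is a weighted relative of the fact that a closest minimum
cut is determined by few terminals, as used in \cite{KW}.

\begin{Lemma}\label{lem:potential}
Let $W$ and $B$ be segments such that $c(W)\le\lambda/4$ and there is no
$\lambda$-link from $W$ to $B$. There is a function $\pi:V\to[0,\lambda]$ such
that
\begin{enumerate}
\item $\pi\le\lambda/4$ on $V(W)$ and $\pi=\lambda$ on $V(B)$;
\item the numbers $\mu_e=\max\{0,\pi(v')-\pi(v)-c_e\}$, for $e=(v,v')\in E$,
satisfy $\mu(E)\le q\lambda$;
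\item $\{v:\pi(v)\le\theta\}$ is a ball whenever $0\le\theta<\lambda$.
\end{enumerate}
If instead there is no $\lambda$-link from $B$ to $W$, the same holds with
$\mu_e=\max\{0,\pi(v)-\pi(v')-c_e\}$.
\end{Lemma}

\begin{proof}
The second statement is the first one for the reverse digraph. For the first,
note that $W$ and $B$ are disjoint. Choose a possibly empty family of
arc-disjoint paths $L$ from $V(W)$ to $V(B)$ that maximizes the profit
$\sum_L(\lambda-c(L))$. Each of its paths costs at most $\lambda$, so their
number $t$ is less than $q$. Costs are positive, so each path meets $W$ only in
its first vertex and uses no arc of $W$.

Let $G$ be the union of these paths, and let $b$ be its vector of out-degrees
minus in-degrees. Every arc set with this vector contains $t$ arc-disjoint
paths from $V(W)$ to $V(B)$. Hence $G=G_b$ by maximality. Let $y$ be the first
vertex of $W$, and put $d(v)=\mathrm{dist}_{D_b}(y,v)$, possibly $+\infty$.
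The path $W$ is present in $D_b$, so $d\le\lambda/4$ on $V(W)$. Also
$d\ge\lambda$ on $V(B)$. Otherwise, augmenting $G$ along a shortest path would
give $t+1$ arc-disjoint paths of total cost less than $c(G)+\lambda$, and so a
larger profit.

Put $\pi=\max\{0,\min\{d,\lambda\}\}$. The first and third claims follow. For
$e=(v,v')\notin G$ we have $d(v')\le d(v)+c_e$, so $\mu_e=0$. For $e\in G$ we
have $d(v)\le d(v')$, so $0\le\mu_e\le\pi(v')-\pi(v)$. These differences sum to
at most $\lambda$ along each of the $t$ paths. \qed
\end{proof}

\subsubsection{From one scale to the next.}
We come to the main structural result.

\begin{Proposition}\label{prop:cover}
There is a number $K=2^{O(k^3\log k)}$, depending only on $k$, with the
following property. For every $\lambda$-calm segment $W$ there are a region
$R\supseteq V(W)$ and a family of at most $K$ segments, each
$(\lambda/4)$-calm, such that for every $\ell$ the members on $P_\ell$
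partition $V(P_\ell)\cap R$.
\end{Proposition}

\begin{proof}
\emph{Step 1: the region.} As $W$ is not $\lambda$-rich, Gallai's observation
gives fewer than $2h$ vertices on each $P_\ell$ that meet all its segments
$\lambda$-attached to $W$. These vertices and the subpaths left by deleting
them partition $P_\ell$ into fewer than $4h$ \emph{parts}. None of the parts is
$\lambda$-attached to $W$, and there are at most $\rho$ parts in total.

Call a part $B$ \emph{short} if $\|B\|\le C\lambda$, and \emph{far} otherwise.
A far part $B$ lacks a $\lambda$-link from $W$ or to $W$. Fix a missing
direction, and let $\pi_B$ be the function from Lemma~\ref{lem:potential}. For
$\theta\in[\lambda/4,\lambda/2)$, the set
$$R=\{v:\ \pi_B(v)\le\theta\ \mbox{ for all far parts }B\}$$
is a region. It contains $V(W)$ and avoids all far parts.

Consider $\pi_B$ along a short part, and suppose that the missing link is from
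$W$ to $B$. The function rises by at most $\lambda$ on the most expensive arc,
and by at most $c_e+\mu_e$ on any other arc $e$. Its total rise is therefore at
most $(C+q+1)\lambda$. Its total fall exceeds its total rise by at most
$\lambda$. So its total variation is at most $(2C+2q+3)\lambda$. For the other
direction, exchange rise and fall.

An arc has exactly one end in $R$ only if $\theta$ lies between the values of
some $\pi_B$ at its ends. For a uniformly random $\theta$, the expected number
of such arcs in short parts, counted once for each part, is thus at most
$4\rho^2(2C+2q+3)$. Fix a $\theta$ that meets this bound. Let ${\cal Q}$ be the
family of maximal subpaths of short parts with all vertices in $R$. It has at
most
$$K_0=\rho+4\rho^2(2C+2q+3)$$
members, and those on $P_\ell$ partition $V(P_\ell)\cap R$.

Fix $Q\in{\cal Q}$ and put $\lambda'=\lambda/4$. We have
$\|Q\|\le C\lambda=4C\lambda'$, and $\pi_B\le\lambda/2$ on $V(Q)$ for every far
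part $B$. It remains to cut $Q$ into boundedly many $\lambda'$-calm segments.

\medskip\noindent
\emph{Step 2: few disjoint attachments.} Let $M_1=4h(1+h(4q)^q)$. We claim that
there are no $M_1$ pairs $(W_j,I_j)$ in which the $W_j$ are disjoint subpaths
of $Q$, the $I_j$ are disjoint segments of one $P_\ell$, and $I_j$ is
$\lambda'$-attached to $W_j$.

Suppose there are. Fewer than $4h$ of the $I_j$ contain an arc joining two
consecutive parts of $P_\ell$. So one part $B$ contains at least $h(4q)^q\ge4$
of them, and we keep only these. Each has $\|I_j\|>C\lambda/4$, so $B$ is far
by (F1). In particular $B$ is disjoint from $Q$. Assume that the missing link
is from $W$ to $B$. The other case is symmetric, with the directions of the
links reversed and with inside and outside exchanged.

For each $j$, fix a $\lambda'$-link $L_{j,1},\dots,L_{j,q}$ from $W_j$ to
$I_j$. Each of these paths costs at most $\lambda/4$, while $\pi_B$ rises by at
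least $\lambda/2$ from its start to its end. Hence
$\mu(E(L_{j,\nu}))\ge\lambda/4$, where $\mu$ belongs to $\pi_B$. As
$\mu(E)\le q\lambda$, for any list of such paths there is an arc lying on at
least a fraction $1/(4q)$ of them. Apply this for $\nu=1,\dots,q$ in turn, each
time keeping only the indices whose $\nu$-th path contains the chosen arc. We
obtain $h$ indices, say $1,\dots,h$, and arcs $e_1,\dots,e_q$ with
$$e_\nu\in E(L_{j,\nu})\qquad\mbox{for all }j\le h,\ \nu\le q.$$

Let $J$ be the union of these $h$ links and of a $\lambda'$-link from $I_j$ to
$W_j$ for each $j\le h$. Then $c(J)\le2hq\lambda'\le C\lambda'<\|I_j\|$. Take a
witness $X_j$ for $(I_j,J)$. There are two cases.

Suppose first that some $W_{j'}$ is inside $X_j$. We show that no $I_{j''}$ is
outside. Otherwise, for each $\nu$, following $L_{j',\nu}$ up to $e_\nu$ and
then $L_{j'',\nu}$ gives a walk that starts in $X_j$ and ends outside it. So
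one of these two paths has an arc leaving $X_j$. Since $q=2k+1$, one of the two
links has $k+1$ paths with such an arc. These arcs are distinct and lie in $J$,
which is impossible for a witness. By (W2), all but $2k+3$ of $I_1,\dots,I_h$
are therefore inside.

Suppose now that no $W_{j'}$ is inside. Since
$E(Q)\subseteq S^*\setminus E(I_j)$, (W1) shows that all but $2k+1$ of them are
outside. If $W_{j'}$ is outside, then $I_{j'}$ is not inside by (W3). By (W2),
all but $(2k+1)+(2k+3)=\beta$ of $I_1,\dots,I_h$ are outside.

As $h>2k\beta$, this contradicts Lemma~\ref{lem:count} and proves the claim.

\medskip\noindent
\emph{Step 3: few rich subpaths.} Let $M=kwM_1^{2h}$. We claim that $Q$ has no
$M$ disjoint $\lambda'$-rich subpaths. Otherwise $wM_1^{2h}$ of them, denoted
$W_j$, are rich through the same path $P_\ell$. Let $I_{j,1},\dots,I_{j,2h}$ be
disjoint segments $\lambda'$-attached to $W_j$, in their order along $P_\ell$.

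Treat $\nu=1,\dots,2h$ in turn. By Step~2, no $M_1$ of the segments $I_{j,\nu}$
are pairwise disjoint. By Gallai's observation, some vertex $z_\nu$ lies in
$I_{j,\nu}$ for at least a fraction $1/M_1$ of the current indices $j$. Keep
only those indices. At the end at least $w$ indices remain.

Let $U_\nu$ be the union of the segments $I_{j,\nu}$ over the remaining $j$.
They all contain $z_\nu$, so $U_\nu$ is a segment, and it contains no other
$z_{\nu'}$. Hence $U_1,U_3,\dots,U_{2h-1}$ are disjoint. Each of them is
$\lambda'$-attached to every remaining $W_j$. This contradicts
Lemma~\ref{lem:biclique} at scale $\lambda'$.

\medskip\noindent
\emph{Step 4: cutting $Q$.} Repeatedly remove the longest $\lambda'$-calm
initial subpath from $Q$. This is possible because single vertices are calm. We
obtain consecutive segments $Q_1,\dots,Q_t$. For $j<t$, the segment $Q_j$
extended by one more vertex is not $\lambda'$-calm. The extensions with odd $j$
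are $\lfloor t/2\rfloor$ disjoint subpaths of $Q$. By (F2), at most $16C$ of
them cost more than $\lambda'/4=\lambda/16$. By Step~3, fewer than $M$ are
$\lambda'$-rich. So $t\le2(M+16C)$, and we may take $K=2K_0(M+16C)$. \qed
\end{proof}

\section{Least-core of CC-Games}

We first give the algorithm for Theorem~\ref{thm:design}. A \emph{state} is a
tuple $(R,b^1,\dots,b^p)$, where $R$ is a region and the vectors
$b^i\in\mathbb{Z}^V$ satisfy $\sum_{i,v}|b^i_v|\le2K$. An arc set $A$
\emph{realizes} the state if $A\subseteq E[R]$ and, for each $i$, it supports a
flow within the capacities whose net outflow vector is $b^i$. This is tested by
$p$ maximum flow computations.

Each state stores at most two arc sets, and initially none. The \emph{pool}
consists of the empty set, all single arcs and all stored sets. Let $T$ be the
least positive integer with $4^T\ge4c(E)$.
\begin{enumerate}
\item Perform $T$ rounds. In each round, do the following for every state,
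using the pool from the start of the round.
\begin{enumerate}
\item Form all sets $E[R]\cap(A_1\cup\dots\cup A_{2K})$ with
$A_1,\dots,A_{2K}$ in the pool, and keep those that realize the state.
\item Among these sets and the ones already stored for the state, store the
cheapest one $A$ and the cheapest one whose label sum differs from $a(A)$, as
far as they exist.
\end{enumerate}
\item Output the cheapest admissible union of $k$ members of the pool, if any.
\end{enumerate}

\begin{Lemma}\label{lem:invariant}
Assume {\rm(A1)} and {\rm(A2)}, and let $0\le j\le T$. After $j$ rounds, for
every $4^j$-calm segment $W$ the pool contains a set $A$ with
$E(W)\subseteq A\subseteq S^*$.
\end{Lemma}

\begin{proof}
A $1$-calm segment has no arcs, so the claim holds for $j=0$. Let $j\ge1$.
Apply Proposition~\ref{prop:cover} to $W$ with $\lambda=4^j$, and put
$A=S^*\cap E[R]$. Then $E(W)\subseteq A\subseteq S^*$. We show that $A$ is
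stored in round $j$.

An arc of $A$ lies on some $P_\ell$ and has both ends in $R$. So it either
belongs to one of the at most $K$ segments of the proposition, or is the arc of
$P_\ell$ that enters the first vertex of one of them. By induction, $A$ is
covered by at most $2K$ members of the pool, all contained in $S^*$. The
intersection of their union with $E[R]$ is exactly $A$.

Let $f^i$ be the flow formed by the paths of pair $i$, and let $b^i$ be the net
outflow vector of its restriction to $E[R]$. The paths $P_1,\dots,P_k$ together
have at most $K$ maximal subpaths in $R$. Hence $(R,b^1,\dots,b^p)$ is a state.
The set $A$ realizes it and is formed for it in round $j$.

Let $A'$ be any cheaper set that realizes this state. For each $i$, replace
$f^i$ on $E[R]$ by a flow on $A'$ with net outflow $b^i$. Since
$S^*\setminus A$ is disjoint from $E[R]$, no capacity is exceeded. So the
disjoint union $(S^*\setminus A)\cup A'$ is feasible and cheaper than $S^*$. It
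cannot be admissible, and therefore
$$a(A')=a(A)+\alpha-a(S^*)\ne a(A).$$
Thus all cheaper realizing sets have the same label sum, and it differs from
$a(A)$. It follows that $A$ is one of the two sets stored. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:design}]
By Lemma~\ref{lem:normal}, we need to prove correctness only under (A1) and
(A2). Every $P_\ell$ is $4^T$-calm, because $c(P_\ell)\le4^T/4$ and no segment
$I$ has $\|I\|>C4^T$. By Lemma~\ref{lem:invariant}, $S^*$ is a union of $k$
members of the final pool, so it is the output.

There are $(n+m+k)^{O(K)}$ states. So a round forms $(n+m+k)^{O(K^2)}$ sets,
each of which is handled in polynomial time. The number $T$ of rounds is
polynomial in the input length. \qed
\end{proof}

We use the following form of the ellipsoid method \cite[Chapter~6]{GLS}.
Suppose that a rational polyhedron is described by inequalities of polynomial
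encoding length each, and has a polynomial-time separation algorithm. Then one
can optimize a linear function over it, and compute its affine hull, in
polynomial time.

\begin{Theorem}\label{thm:lc}
Fix $k$. For CC-games $\Gamma$ with total demand at most $k$ and
${\cal I}(\Gamma)\ne\emptyset$, one can compute $\varepsilon^*$, find an
imputation in ${\cal LC}(\Gamma)$, and test membership in ${\cal LC}(\Gamma)$
and in the core, all in polynomial time.
\end{Theorem}

\begin{proof}
To separate a point $(x,\varepsilon)$ from the feasible set of (\ref{eq:lc}),
first check the constraints of ${\cal I}(\Gamma)$. If they hold, find a
coalition of minimum excess by Proposition~\ref{prop:excess} with $a=0$ and
$\alpha=1$. So (\ref{eq:lc}) is solvable in polynomial time. Membership is
tested by comparing the minimum excess with $\varepsilon^*$ or with $0$. \qed
\end{proof}

{\it Remark}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent in
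Theorem~\ref{thm:design} has to grow with $k$, already for unit demands
\cite{GNS}. We do not know whether it can be made polynomial in $k$, as it is
without labels for unit demands \cite{FR} and for one pair \cite{Flex}. It also
matters that the pairs are evaluated separately. If two unit demands had to be
routed integrally at the same time, feasibility alone would be NP-complete
\cite{FHW}.

\section{Nucleolus of CC-Games}

We use the scheme of Maschler, Peleg and Shapley \cite{MPS}. Let
$Y_0={\cal I}(\Gamma)$. As long as $Y_{j-1}$ has more than one point, let
${\cal N}_j$ be the set of coalitions $S$ for which $x(S)$ is not constant on
$Y_{j-1}$, and solve
$$LP_j:\qquad\max\{\varepsilon:\ x\in Y_{j-1},\quad
x(S)-\gamma(S)\ge\varepsilon\ \ \forall S\in{\cal N}_j\}.$$
Let $\varepsilon_j$ be the optimal value and $Y_j$ the set of optimal $x$. The
dimension drops in each step, and the last polytope is $\{\eta(\Gamma)\}$.

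Separation for $LP_j$ has to ignore the coalitions whose payoff is already
fixed. This is the purpose of the labels in Theorem~\ref{thm:design}. The way
such a separation algorithm yields the nucleolus is known
\cite{EP,KT,LXF}, and we include the argument for completeness.

\begin{Theorem}\label{thm:nucleolus}
For every fixed $k$, the nucleolus of a CC-game $\Gamma$ with total demand at
most $k$ and ${\cal I}(\Gamma)\ne\emptyset$ can be computed in deterministic
polynomial time.
\end{Theorem}

\begin{proof}
We first bound the encoding lengths. Consider the polyhedron in the variables
$(x,\xi_1,\dots,\xi_j)$ given by $x\in{\cal I}(\Gamma)$ and
$x(S)-\gamma(S)\ge\xi_\nu$ for all $\nu\le j$ and $S\in{\cal N}_\nu$.
Maximizing $(\xi_1,\dots,\xi_j)$ lexicographically gives the bounded face
$Y_j\times\{(\varepsilon_1,\dots,\varepsilon_j)\}$, which contains a vertex.
All coefficients are $0$ or $\pm1$, the right-hand sides are values of
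$\varphi$, and $j\le|N|$. By Cramer's rule, the $\varepsilon_\nu$ have
polynomial encoding length. Hence so do all inequalities of all $LP_j$ and
$Y_j$.

Suppose that we know $\varepsilon_1,\dots,\varepsilon_{j-1}$ and, for each
$\nu\le j$, a basis ${\cal A}_\nu$ of integer vectors for the linear space
spanned by $\{x-x':x,x'\in Y_{\nu-1}\}$. A coalition $S$ belongs to
${\cal N}_\nu$ exactly when $a(S)\ne0$ for some $a\in{\cal A}_\nu$. So for an
imputation $x$, the minimum excess over ${\cal N}_\nu$ is found by at most
$|N|$ applications of Proposition~\ref{prop:excess} with $\alpha=0$. Checking
the constraints of ${\cal I}(\Gamma)$, and then doing this for each $\nu\le j$,
is a polynomial-time separation algorithm for $LP_j$.

The ellipsoid method now gives $\varepsilon_j$. With $\varepsilon$ fixed to
$\varepsilon_j$, the same algorithm separates over $Y_j$. So we can compute the
affine hull of $Y_j$, and with it ${\cal A}_{j+1}$. After at most $|N|$ steps
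the affine hull is the single point $\eta(\Gamma)$. \qed
\end{proof}

In particular, the nucleolus is polynomially computable for flow games with
arbitrary integer capacities and public arcs whose maximum flow value is
bounded by a constant. This is a sufficient condition of the kind asked for in
\cite{LXF}. Without the bound the problem is NP-hard \cite{DFS}.

\subsubsection{CC-games on undirected networks and with vertex players.}
In an undirected network, an edge carries flow up to its capacity in either
direction. Vertices may also have positive integer capacities, and may be owned
by players or have costs. The flow of a pair may then pass through a vertex
other than its own source and sink only if that vertex is available, and only
up to its capacity. Two standard transformations reduce these variants to the
one above.
\begin{enumerate}
\item Replace an undirected edge $e=\{v,y\}$ by two new vertices $z,z'$ and an
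arc $(z,z')$ with the capacity, owner, cost and label of $e$. Add public arcs
$(v,z)$, $(y,z)$, $(z',v)$ and $(z',y)$ of capacity $k$.
\item Replace each original vertex $v$ by an arc $(v^-,v^+)$ with the capacity,
owner, cost and label of $v$. The capacity is $k$ if $v$ has none, and the arc
is public if $v$ is freely available. Arcs that entered $v$ now enter $v^-$,
and arcs that left $v$ now leave $v^+$. Pair $i$ becomes $(s_i^+,t_i^-)$.
\end{enumerate}
Public arcs have cost and label zero. A flow of value at most $k$ can be taken
to be acyclic, and then it sends at most $k$ units through any arc or vertex.
So the transformations preserve every $\kappa_i$ and the total demand, and
Theorems~\ref{thm:design}--\ref{thm:nucleolus} give the following.

\begin{Theorem}\label{thm:undirected}
For every fixed bound on the total demand,
Theorems~\ref{thm:design}--\ref{thm:nucleolus} hold on directed and undirected
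networks, with edges or vertices as players. In particular, for fixed
$r_1+\dots+r_p$ and nonnegative costs, one can find in polynomial time a
cheapest subgraph that contains $r_i$ edge-disjoint $(s_i,t_i)$-paths for every
$i$. The same holds for internally vertex-disjoint paths.
\end{Theorem}

\end{document}
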